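# The price of affine invariance in distributed convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider agents that minimize the average of private $\mathcal C^2$ costs on $\mathbb R^N$ over a fixed undirected network with inverse spectral gap $\chi$. The costs have condition number at most $\kappa$ in a common system of linear coordinates, and the agents know $\kappa$ but not these coordinates. No bound on third derivatives is assumed. We ask how many communication rounds and local derivative evaluations are needed to reach relative accuracy $\epsilon\le\kappa^{-2}$. We give two affine invariant algorithms with messages of $2N$ scalars. Up to a factor $O(\log(1/\epsilon))$, the first uses $\kappa\sqrt\chi$ rounds and $\kappa$ evaluations, and the second uses $\sqrt{\kappa\chi}$ rounds and $\kappa^{3/2}$ evaluations. We then prove that there is nothing in between. On ring networks, for large $\kappa$ and sufficiently large $N$, every randomized algorithm with a fixed synchronous schedule pays one of these two costs in the worst case, up to an absolute constant. This holds even with unlimited messages and derivatives of all orders.**

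***Index Terms*— distributed convex optimization, consensus algorithms, Newton-Raphson methods, affine invariance, complexity lower bounds**

## I. Introduction

The variables of a networked optimization problem are usually dictated by the application. They may be badly scaled and strongly coupled, even when a linear change of variables would make the problem easy. A centralized Newton-Raphson method does not notice the difference, because it is affine invariant. One would like the same property in a network, but a change of variables takes $N^2$ numbers to describe, and links often carry only $O(N)$ at a time.

Existing methods fall into three groups with respect to this issue. Let $\kappa$ be the condition number and $\chi$ the inverse spectral gap of the network, and omit for now the factor $\log(1/\epsilon)$.

First-order methods work in a metric known to all agents. If $\kappa$ is measured in that metric, then order $\sqrt{\kappa\chi}$ communication rounds are necessary and sufficient [2], see also [3]. This number can be attained together with the optimal $\sqrt\kappa$ gradient evaluations [4]. These guarantees deteriorate without limit under a change of variables.

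Methods of the second group exchange Hessians. Newton-Raphson consensus [1], [5] is invariant and sends $O(N^2)$ scalars per round. Regularized relatives have global rates when the Hessians are Lipschitz [6], [7]. To save bandwidth, Zanella et al. [1] introduced a Jacobi variant that sends only the diagonal. They attributed the same invariance to it, and left the speed of both methods open. The Jacobi variant is invariant under rescalings of the coordinates, but not under rotations. For the Hessian $\mathrm{diag}(1,2)$ it follows the Newton direction, while after a rotation by $\pi/4$ it follows the gradient.

Methods of the third group send vectors and use curvature locally. Examples are DANE [8], GIANT [9], Network-GIANT [10], and methods that use a local cost as a mirror map [11]. We know of no result for them that gives $\sqrt{\kappa\chi}$ rounds on general costs when $\kappa$ is measured in the best coordinates. In the centralized setting, [12], [13] study how to compete with the best diagonal scaling.

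**Statement of contribution:** we determine the worst-case complexity of the problem when the good coordinates are unknown, for synchronous schedules, accuracy $\epsilon\le\kappa^{-2}$, and no bound on third derivatives.

1. The optimal $\sqrt{\kappa\chi}$ rounds of the best coordinates are attained, on every connected graph, by an invariant method with messages of $2N$ scalars. It uses $\kappa^{3/2}$ local evaluations.
2. A second invariant method with the same bandwidth uses $\kappa$ evaluations and $\kappa\sqrt\chi$ rounds.
3. On rings, for large $\kappa$ and in high dimension, these two points are the whole efficient frontier up to absolute constants, even with unlimited bandwidth.

Thus, in contrast with [4], communication and computation cannot be optimized together. Saving more than a constant fraction of the $\kappa\sqrt\chi$ rounds already requires the full $\kappa^{3/2}$ evaluations.

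**Structure of the paper:** Sec. II states the problem. Sec. III derives a general algorithm, which Sections IV and V specialize. Sec. VI gives the lower bound, Sec. VII compares the bounds, and Sec. VIII concludes. The two main proofs are in the Appendix.

## II. Problem formulation

There are $S$ agents on a connected undirected graph. Agent $i$ owns $f_i:\mathbb R^N\to\mathbb R$, and the goal is to compute
$$x^*:=\arg\min_x \bar f(x),\qquad \bar f:=\frac1S\sum_{i=1}^S f_i .$$
The matrix $P$ is symmetric, stochastic and consistent with the graph. We set $\Pi:=\frac1S\mathbb 1\mathbb 1^T$ and assume that $\chi:=1/(1-\|P-\Pi\|_2)$ is finite.

**Assumption 1.** The $f_i$ are $\mathcal C^2$, and there are $\kappa\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^N$ such that
$$\|h\|^2\le h^T\nabla^2f_i(x)\,h\le\kappa\|h\|^2\qquad\text{for all } i,x,h. \tag{1}$$
The agents know $\kappa$ and $\chi$, but not the norm.

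Our main case is the *ellipsoidal* one, $\|h\|^2=h^TMh$ with $M\succ0$ unknown. It consists of the usual problems with $I\preceq\nabla^2f_i\preceq\kappa I$, written in arbitrary linear coordinates.

For a general norm, (1) says that the Hessians are positive definite and that $\nabla^2f_i(x)\preceq\kappa\nabla^2f_j(x')$ for all $i,j,x,x'$. To recover a norm from this condition, take $\|h\|^2=\kappa^{-1}\sup_{i,x}h^T\nabla^2f_i(x)h$. This is a multi-agent form of the Hessian stability of [14].

### A. Algorithms and their cost

An algorithm of cost $(T_c,T_e)$ performs $T_c$ communication rounds and $T_e$ evaluation steps, in an order that does not depend on the $f_i$.

- In a *communication round*, every agent sends arbitrary messages to its neighbors.
- In an *evaluation step*, every agent $i$ chooses a point and obtains the value and all existing derivatives of $f_i$ there.

All other computations are free, and shared randomness is allowed. The outputs $u_1,\dots,u_S$ are *$\epsilon$-accurate* if
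$$\frac1S\sum_i\big(\bar f(u_i)-\bar f(x^*)\big)\le\epsilon\Delta,\qquad \Delta:=\frac1S\sum_i\big(f_i(0)-\min f_i\big). \tag{2}$$
Throughout, $0<\epsilon\le\kappa^{-2}$ and $\Lambda:=\ln(1/\epsilon)$.

The origin is the common starting point. An algorithm is *invariant* if, for every invertible $A$, replacing each $f_i(x)$ by $f_i(Ax)$ replaces each output $u_i$ by $A^{-1}u_i$.

### B. Notation for consensus steps

A *stack* $u=(u_1,\dots,u_S)$ has norm $\|u\|^2=\sum_i\|u_i\|^2$. Stacks of gradients carry the dual norm $\|\cdot\|_*$. An $S\times S$ matrix acts on stacks through its Kronecker product with $I_N$. By convexity, $\|\Pi\|\le1$.

Chebyshev acceleration [2] gives, for any $\rho\in(0,1)$, a polynomial $W$ in $P$ of degree $O(\sqrt\chi\log(2/\rho))$ with $W\Pi=\Pi W=\Pi$ and $\|W-\Pi\|_2\le\rho$. We choose $\rho$ so that
$$E:=W-\Pi\quad\text{has norm at most }1/16\text{ on stacks}. \tag{3}$$
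By symmetry, the same bound holds in the dual norm.

In the ellipsoidal case $\rho=1/16$ suffices, so multiplying by $W$ takes $O(\sqrt\chi)$ rounds. In general, (1) places the norm within a factor $\sqrt\kappa$ of an ellipsoidal one. Then $\rho=1/(16\sqrt\kappa)$ suffices, at a cost of $O(\sqrt\chi\log\kappa)$ rounds.

## III. Consensus by reflection

Agreement is usually enforced through a penalty or a multiplier update, and both require a metric. We use a symmetry instead. Let
$$F(u):=\sum_i f_i(u_i),\qquad R:=2\Pi-I .$$
The reflection $R$ is familiar from splitting methods [15]. Since $R^2=I$, the strongly convex function
$$F(u)+F(Ru) \tag{4}$$
is unchanged when $u$ is replaced by $Ru$. Its unique minimizer is therefore fixed by $R$, so all its components agree. Hence the minimizer is $u^*:=(x^*,\dots,x^*)$. Problem (4) has no constraint and involves no norm.

Split $f_i=\phi_i+g_i$, where $\phi_i$ is $\mathcal C^2$ and, for some $\mu\in[1/\kappa,1]$,
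$$\mu\|h\|^2\le h^T\nabla^2\phi_i(x)h\le h^T\nabla^2f_i(x)h,\qquad\nabla\phi_i(0)=\nabla f_i(0). \tag{5}$$
Define $\Phi$ and $G$ from the $\phi_i$ and $g_i$ in the same way as $F$. Then $u=x=w=u^*$ is an equilibrium of
$$\dot x=-x+Ru,\qquad \dot w=-w+u,\qquad \dot p=-p-R\nabla F(x)-\nabla G(w),\qquad p=\nabla\Phi(u).$$
This is a Bregman primal-dual flow for (4) in the sense of [16], with the dual step written through gradients as in [17].

An implicit Euler step would require current values and exact averages. We replace both by predictions. For a sequence of stacks $s(k)$ that vanishes for $k<0$, define
$$\begin{aligned}\tilde s(k)&:=2s(k-1)-s(k-2),\\ \hat s(k)&:=W\big[2\hat s(k-1)-\hat s(k-2)+\tilde s(k)-2\tilde s(k-1)+\tilde s(k-2)\big],\end{aligned} \tag{6}$$
with $\hat s(k)=0$ for $k\le0$. The second line is a second-order dynamic consensus [18], whereas [1] uses a first-order one. The extra order allows (3) to hold with a constant independent of $\kappa$.

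**Algorithm 1** Reflected consensus, general layout

*(parameters)*

1. A step $\eta\in(0,1)$, the matrix $W$, and a splitting satisfying (5).

*(initialization)*

2. Set $u(0)=x(0)=w(0)=b(0)=0$ and $p(0)=a(0)=\nabla F(0)$.

*(main algorithm, for $k=1,2,\dots$)*

3. Compute $\tilde u,\tilde a,\tilde b,\hat u,\hat a$ at time $k$ by (6).
4. Update
$$\begin{aligned}(1+\eta)\,x(k)&=x(k-1)+\eta\,\big(2\hat u(k)-\tilde u(k)\big),\\(1+\eta)\,w(k)&=w(k-1)+\eta\,\tilde u(k),\\(1+\eta)\,p(k)&=p(k-1)-\eta\,\big(2\hat a(k)-\tilde a(k)+\tilde b(k)\big).\end{aligned}$$
5. Set $a_i(k)=\nabla f_i(x_i(k))$ and $b_i(k)=\nabla g_i(w_i(k))$.
6. Let $u_i(k)$ minimize $\phi_i(u)-p_i(k)^Tu$, up to an error in value of at most $\frac{\mu}{128}\|u_i(k)-u_i(k-1)\|^2$.

Only $\hat u$ and $\hat a$ require communication, so each message contains $2N$ scalars. The agents never test the condition in line 6, which will hold automatically. The rate is as follows (proof in Appendix A).

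**Proposition 2.** There are absolute constants $\gamma\in(0,1)$ and $C$ with the following property. Under Assumption 1, (3) and (5), Alg. 1 with $\eta=\gamma\sqrt{\mu/\kappa}$ satisfies
$$\frac1S\sum_i\big(\bar f(u_i(k))-\bar f(x^*)\big)\le C\kappa^3(1+\eta/3)^{-k}\Delta .$$
In particular, it is $\epsilon$-accurate after $O(\sqrt{\kappa/\mu}\,\Lambda)$ iterations.

## IV. Reflected consensus with frozen Hessians

Let $H_i:=\nabla^2f_i(0)$. Agent $i$ evaluates this matrix once and never transmits it. By (1),
$$H_i/\kappa\preceq\nabla^2f_i(x)\preceq\kappa H_i\qquad\text{for all }x. \tag{7}$$

**Algorithm 2** Frozen Hessians

Run Alg. 1 with $\mu=1/\kappa$ and
$$\phi_i(u)=\nabla f_i(0)^Tu+\frac1{2\kappa}u^TH_iu,\qquad u_i(k)=\kappa H_i^{-1}\big(p_i(k)-\nabla f_i(0)\big).$$

Condition (5) follows from (1) and (7). Line 6 is solved exactly, and each iteration needs two gradient evaluations.

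Under a change of variables $A$, the quantities $u,x,w$ are multiplied by $A^{-1}$, the quantities $p,a,b$ are multiplied by $A^T$, and $H_i$ becomes $A^TH_iA$. Every line of the algorithm respects these rules. Prop. 2 therefore gives:

**Proposition 3.** Under Assumption 1, Alg. 2 is invariant. In the ellipsoidal case it is $\epsilon$-accurate with
$$T_c=O(\kappa\sqrt\chi\,\Lambda),\qquad T_e=O(\kappa\Lambda).$$
For a general norm, $T_c$ has an additional factor $O(\log\kappa)$.

## V. Reflected consensus with local minimizations

To save communication, each agent can use its entire cost as $\phi_i$. Then $g_i=0$, and the variables $w$ and $b$ are not needed.

**Algorithm 3** Local minimizations

Run Alg. 1 with $\mu=1$ and $\phi_i=f_i$. In line 6, perform $t=\lceil40\kappa\rceil$ steps of Nesterov's method in the metric $H_i$, with smoothness constant $\kappa$, starting from $u_i(k-1)$.

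For a convex function with $L$-Lipschitz gradient, $t$ steps of this method started at distance $D$ from a minimizer leave an error of at most $4LD^2/t^2$ [19, Sec. 2.2].

Let $u'$ be the exact minimizer in line 6, and let $e$ be the error in value. Strong convexity gives $\|u_i(k)-u'\|^2\le2e$. Using (1) and (7),
$$e\le\frac{4\kappa^2}{t^2}\|u_i(k-1)-u'\|^2\le\frac1{400}\Big(2\|u_i(k)-u_i(k-1)\|^2+4e\Big).$$
Thus $e\le\frac1{198}\|u_i(k)-u_i(k-1)\|^2$, as line 6 requires. The inner steps use only linear combinations and $H_i^{-1}$ applied to gradients, so they preserve invariance. Prop. 2 gives:

**Proposition 4.** Under Assumption 1, Alg. 3 is invariant. In the ellipsoidal case it is $\epsilon$-accurate with
$$T_c=O(\sqrt{\kappa\chi}\,\Lambda),\qquad T_e=O(\kappa^{3/2}\Lambda).$$
For a general norm, $T_c$ has an additional factor $O(\log\kappa)$.

## VI. A lower bound for all algorithms

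We use the ring of [1, Sec. VIII], with weights $1/4,1/2,1/4$ and with $S$ a multiple of 4. Here $\chi=1/\sin^2(\pi/S)$, so $2\sqrt\chi\le S\le\pi\sqrt\chi$.

The hard costs contain a chain of hidden directions that must be discovered in order, as in [20], [21]. The classical construction [2], [3] assigns alternate links of the chain to two distant groups of agents.

Our chain has two kinds of links. With $\ell$ of order $\sqrt\kappa$, *long* links jump $\ell$ positions and are divided between the two groups. *Short* links join consecutive positions and belong to everyone. The short links keep all the Hessians within a factor $O(\ell^2)$ of one another, although the minimizer decays only over $\ell^3$ positions. To advance by order $\ell$ positions, the agents must either send information across the ring or traverse order $\ell$ short links, one evaluation at a time.

This leads to the following result (proof in Appendix B).

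**Proposition 5.** There are absolute constants $c>0$ and $\kappa_0$ with the following property. Consider the ring above, with $\kappa\ge\kappa_0$ and $\epsilon\le\kappa^{-2}$. Suppose that $(T_c,T_e)$ violates at least one of
$$T_c\ge c\sqrt{\kappa\chi}\,\Lambda,\qquad T_e\ge c\,\kappa\Lambda,\qquad \frac{T_c}{\sqrt\chi}+\frac{T_e}{\sqrt\kappa}\ge c\,\kappa\Lambda. \tag{8}$$
Then, for all sufficiently large $N$, every algorithm of cost $(T_c,T_e)$ fails to be $\epsilon$-accurate with probability at least $1/2$ on some $\mathcal C^\infty$ ellipsoidal instance of Assumption 1. For deterministic algorithms, $N\ge\kappa^{3/2}\Lambda+S(T_e+1)$ suffices.

The first inequality in (8) is the bound of [2], which we rederive because our model has no span restriction. The second reflects the condition number $\kappa^2$ in (7). The third is the new trade-off.

## VII. Discussion of the bounds

Table I collects the costs.

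| | Known metric [4] | Alg. 2 | Alg. 3 |
|---|---|---|---|
| Invariant | no | yes | yes |
| Communication rounds | $\sqrt{\kappa\chi}$ | $\kappa\sqrt\chi$ | $\sqrt{\kappa\chi}$ |
| Evaluation steps | $\sqrt\kappa$ | $\kappa$ | $\kappa^{3/2}$ |
| Scalars per message | $O(N)$ | $2N$ | $2N$ |

TABLE I. Costs in the ellipsoidal case. Rounds and evaluations are given up to a factor $O(\Lambda)$.

In the last inequality of (8), one of the two terms must be at least half of the right-hand side. Combining Propositions 3–5 gives the main result.

**Theorem 6.** Consider ellipsoidal instances on the rings of Sec. VI, with $\kappa\ge\kappa_0$ and $\epsilon\le\kappa^{-2}$. Up to absolute constant factors, $\epsilon$-accuracy with probability $2/3$ is attainable in every dimension at cost $(T_c,T_e)$ if and only if, componentwise,
$$(T_c,T_e)\ge\big(\kappa\sqrt\chi,\ \kappa\big)\Lambda\qquad\text{or}\qquad (T_c,T_e)\ge\big(\sqrt{\kappa\chi},\ \kappa^{3/2}\big)\Lambda .$$

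The methods of [1] alternate one evaluation with one round. Any schedule can be embedded in $T_c+T_e$ such iterations, so we also obtain:

**Corollary 7.** In the setting of Theorem 6, the optimal number of iterations for algorithms that alternate one evaluation step with one communication round is
$$\Theta(\Lambda)\times\begin{cases}\kappa\sqrt\chi&\text{if }\chi\le\kappa,\\ \kappa^{3/2}&\text{if }\kappa\le\chi\le\kappa^2,\\ \sqrt{\kappa\chi}&\text{if }\chi\ge\kappa^2.\end{cases}$$

In the middle range the complexity does not depend on the size of the ring.

An invariant algorithm performs identically in all linear coordinates. For such algorithms, the lower bounds therefore hold already on the usual class $I\preceq\nabla^2f_i\preceq\kappa I$. This covers Newton-Raphson consensus with any step size, and every invariant modification of it that fits Sec. II-A.

The lower bound uses costs whose Hessians change rapidly. It does not limit the benefit of exchanging Hessians when the costs are quadratic or have controlled third derivatives. Also, the savings of Algorithms 2 and 3 concern bandwidth: each agent still stores and factors one $N\times N$ matrix.

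## VIII. Conclusions and future work

Affine invariance is compatible with $O(N)$ bandwidth and with the optimal number of communication rounds. In the worst case its price is paid in local evaluations, and on high-dimensional ellipsoidal problems over rings only two operating points are efficient.

Three questions remain open here. The first is whether the factor $\log\kappa$ for general norms is necessary. The second is whether the trade-off persists when the unknown metric is diagonal, a case covered by our upper bounds but not by our lower bound. The third is the extension to asynchronous networks and data-dependent schedules.

## Appendix

### A. Proof of Proposition 2

Here $C$ denotes absolute constants, and time is written as a subscript.

**Step 1: the prediction errors are second differences.** Let $\tau$ be the unit delay and $\theta:=2\tau-\tau^2=1-(1-\tau)^2$. Then (6) reads
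$$\tilde s=\theta s,\qquad \hat s=W\big(\theta\hat s+(1-\tau)^2\tilde s\big).$$
Applying $\Pi$ and $I-\Pi$, and using the zero initial conditions, gives
$$\Pi\hat s=\Pi\tilde s,\qquad (I-\Pi)\hat s=(1-\tau)^2\sum_{j\ge1}(\theta E)^js .$$
Consequently
$$2\hat s-\tilde s=Rs+(1-\tau)^2\mathcal Bs,\qquad \mathcal B:=-R+2\sum_{j\ge1}(\theta E)^j. \tag{9}$$
Give a power series $\sum_jB_j\tau^j$ the submultiplicative norm $\sum_j2^j\|B_j\|$. Then $\theta$ has norm 8, and $\theta E$ has norm at most $1/2$ by (3). Since $\|R\|\le3$, the $j$-th coefficient of $\mathcal B$ has norm at most $5\cdot2^{-j}$, on both primal and dual stacks.

Set
$$z=(x,w),\quad \Psi(z)=F(x)+G(w),\quad v=(a,b)=\nabla\Psi(z),\quad Ku=(Ru,u).$$
Let $z^*=Ku^*=(u^*,u^*)$, $v^*=\nabla\Psi(z^*)$ and $p^*=\nabla\Phi(u^*)$. Since $\Pi\nabla F(u^*)=0$, we have $K^Tv^*=-p^*$. By (9), line 4 becomes
$$\begin{aligned}z_k-z_{k-1}&=-\eta(z_k-z^*)+\eta K(u_k-u^*)+\eta(\alpha_k-\alpha_{k-1}),\\ p_k-p_{k-1}&=-\eta(p_k-p^*)-\eta K^T(v_k-v^*)-\eta(\beta_k-\beta_{k-1}),\end{aligned} \tag{10}$$
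where $\alpha=(1-\tau)(\mathcal Bu,-u)$ and $\beta=(1-\tau)(\mathcal Ba-b)$.

On pairs use the norm $|(u,v)|^2:=\mu\|u\|^2+\|v\|_*^2/\kappa$, and define
$$\xi_k=(u_k-u^*,v_k-v^*),\qquad d_k=(u_k-u_{k-1},v_k-v_{k-1}),\qquad s_k=\sum_{j=0}^k2^{j-k}|d_j|^2,$$
with $u_{-1}=0$ and $v_{-1}=0$. For $k\ge1$ we have $s_k=|d_k|^2+s_{k-1}/2$ and $\xi_k=\xi_{k-1}+d_k$.

The coefficient bound and Cauchy–Schwarz give $\|\alpha_k\|\le C\sqrt{s_k/\mu}$ and $\|\beta_k\|_*\le C\sqrt{\kappa s_k}$. Since $\eta\sqrt{\kappa/\mu}=\gamma$, the linear functional $\zeta_k(u,v):=\eta(\langle v,\alpha_k\rangle-\langle\beta_k,u\rangle)$ satisfies
$$|\zeta_k(\xi)|\le C\gamma\sqrt{s_k}\,|\xi|\qquad\text{for all }\xi. \tag{11}$$

**Step 2: an energy inequality.** Let
$$\Gamma(u;p):=\Phi(u)-\langle p,u\rangle-\min_{u'}\big(\Phi(u')-\langle p,u'\rangle\big)\ge0,\qquad e_k:=\Gamma(u_k;p_k).$$
The initialization gives $e_0=0$, and line 6 gives $e_k\le s_k/128$. Strong convexity implies
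$$\Gamma(u;p)+\Gamma(u';p)\ge\tfrac\mu4\|u-u'\|^2. \tag{12}$$
The function $\Psi$ is convex and $\kappa$-smooth. Its Bregman divergence $D(z,z'):=\Psi(z)-\Psi(z')-\langle\nabla\Psi(z'),z-z'\rangle$ therefore satisfies
$$D(z,z')\ge\tfrac1{2\kappa}\|\nabla\Psi(z)-\nabla\Psi(z')\|_*^2. \tag{13}$$
This holds in any norm: apply the descent inequality at $z$ to the nonnegative function $D(\cdot,z')$.

Define $V_k:=\Gamma(u^*;p_k)+D(z_k,z^*)$ and $Y_k:=V_k+s_k/8$. By (12) and (13),
$$|\xi_k|^2\le4V_k+4e_k\le4Y_k. \tag{14}$$

Expanding the definitions gives, for any $p'$ and $z'$,
$$\begin{aligned}\langle p_k-p',u_k-u^*\rangle&=\Gamma(u^*;p_k)-\Gamma(u^*;p')+\Gamma(u_k;p')-e_k,\\ \langle v_k-v^*,z_k-z'\rangle&=D(z_k,z^*)-D(z',z^*)+D(z',z_k).\end{aligned}$$
For $(p',z')=(p^*,z^*)$, the sum of these two expressions is at least $V_k-e_k$. For $(p',z')=(p_{k-1},z_{k-1})$, by (12) and (13) it is at least
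$$V_k-V_{k-1}+\tfrac14|d_k|^2-e_k-e_{k-1}.$$

Pair the first line of (10) with $v_k-v^*$, pair the second with $u_k-u^*$, and add. The terms containing $K$ cancel, leaving
$$(1+\eta)V_k-V_{k-1}+\tfrac14|d_k|^2\le 2e_k+e_{k-1}+\zeta_k(\xi_k)-\zeta_{k-1}(\xi_{k-1})-\zeta_{k-1}(d_k). \tag{15}$$

**Step 3: contraction.** Let $U_k:=Y_k-\zeta_k(\xi_k)$. For a small enough absolute $\gamma$, (11) and (14) give
$$\tfrac12Y_k\le U_k\le\tfrac32Y_k,\qquad |\zeta_{k-1}(d_k)|\le s_k/32 .$$
Since $s_{k-1}\le2s_k$, we also have $2e_k+e_{k-1}\le s_k/32$. Finally,
$$\tfrac18(s_k-s_{k-1})-\tfrac14|d_k|^2=-\tfrac18s_k.$$
Substituting in (15),
$$U_k-U_{k-1}\le-\eta V_k-\tfrac1{16}s_k\le-\tfrac\eta2Y_k\le-\tfrac\eta3U_k .$$

It remains to bound $U_0$. We have $\frac12\|x^*\|^2\le\bar f(0)-\bar f(x^*)\le\Delta$, so $V_0\le\frac32\kappa S\|x^*\|^2\le3\kappa S\Delta$. Also $s_0=\|\nabla F(0)\|_*^2/\kappa\le2S\Delta$. Hence $U_0\le C\kappa S\Delta$.

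The error in the statement is at most $\frac{\kappa}{2S}\|u_k-u^*\|^2$. By (14) and $\mu\ge1/\kappa$, this is at most $4\kappa^2U_k/S$. ∎

### B. Proof of Proposition 5

Let $\ell=\lfloor\sqrt\kappa/10\rfloor$, with $\kappa_0$ large. We use two instances, with parameters
$$\text{I: }(\sigma,J,\lambda)=(\ell^2,\ell,\ell^3),\qquad\qquad \text{II: }(\sigma,J,\lambda)=(0,1,\ell).$$
Here $\sigma$ is the weight of the short links, $J$ the length of the long links, and $\lambda$ the decay length. In both cases put $q=e^{-1/\lambda}$ and $n=\lceil\lambda\Lambda/8\rceil\ge2\lambda$.

Take orthonormal vectors $o_1,\dots,o_n\in\mathbb R^N$ and write $y_k=o_k^Tx$. Any term containing an index above $n$ is omitted.

Divide the indices into consecutive blocks of length $2J$. The agents $1,\dots,S/4$ *own* the indices in odd blocks. The agents $S/2+1,\dots,3S/4$ own those in even blocks. The distance between the two groups exceeds $S/4$.

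**Step 1: quadratic forms.** Define
$$m=\sigma(q+q^{-1}-2)+\ell^2(q^J+q^{-J}-2),$$
$$m_k=m+\sigma(1-q)\mathbb 1_{k=n}+\ell^2(1-q^J)\mathbb 1_{k>n-J}.$$
Since $t^2\le2\cosh t-2\le1.1t^2$ on $[0,1]$, both instances satisfy $\ell\le m\lambda\le2\ell$. Moreover, $\ell^{-2}\le m_k\le2$ in instance I, and $1\le m_k\le2\ell$ in instance II.

For $0\le j\le n$ let
$$\begin{aligned}Q_{i,j}(x)={}&\|x\|_2^2+\frac\sigma\ell\,y_{j+1}^2\\&+\sum_{k\le j}\Big[(m_k-1)y_k^2+\sigma(y_k-y_{k+1})^2+4\ell^2\,\mathbb 1_{i\text{ owns }k}\,(y_k-y_{k+J})^2\Big].\end{aligned}$$
The difference $Q_{i,j}-Q_{i,j-1}$ depends only on $y_j,\dots,y_n$. In both instances $Q_{i,j}\ge\frac m2\|x\|_2^2$.

We claim that a single quadratic form $M_0\ge\|x\|_2^2/(12\ell^2)$ satisfies
$$M_0\le Q_{i,j}\le48\ell^2M_0\qquad\text{for all }i,j. \tag{16}$$
In instance II, take $M_0=\|x\|_2^2$, since $\|x\|_2^2\le Q_{i,j}\le(16\ell^2+2\ell)\|x\|_2^2$.

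In instance I, put
$$X_1=\sum_k(y_k-y_{k+1})^2,\qquad X_\ell=\sum_k(y_k-y_{k+\ell})^2,\qquad 12M_0=X_1+X_\ell+\ell^{-2}\|x\|_2^2 .$$
For $j<n$, sum the inequality $y_{j+1}^2\le2y_k^2+2\ell X_1$ over $\ell$ consecutive indices $k$ that include $j+1$. This gives $\ell y_{j+1}^2\le2\|x\|_2^2+2\ell^2X_1$. Hence
$$Q_{i,j}\le4\|x\|_2^2+3\ell^2X_1+4\ell^2X_\ell\le48\ell^2M_0.$$

For the lower bound, note that $Q_{i,j}\ge\ell^{-2}\|x\|_2^2$ and
$$Q_{i,j}\ge Z:=\ell^2\sum_{k\le j}(y_k-y_{k+1})^2+\ell y_{j+1}^2+\sum_{k>j}y_k^2 .$$
Clearly $X_1\le4Z$. By Cauchy–Schwarz, the terms of $X_\ell$ with $k+\ell\le j+1$ or $k>j$ total at most $4Z$. There are at most $\ell$ other terms, and each is bounded by
$$3(y_k-y_{j+1})^2+3y_{j+1}^2+3y_{k+\ell}^2.$$
These total at most $3Z$. Thus $12M_0\le(4+7+1)Q_{i,j}$, which proves (16).

The average of the $Q_{i,n}$ has the form $y^T\bar Ay+\|x\|_2^2-\|y\|_2^2$. Let $y^\circ_k=q^k$ and $\psi=\bar Ay^\circ$. Each long link has average weight $\ell^2$, and the extra terms in $m_k$ replace the links missing at the right end. The choice of $m$ therefore gives $\psi_k=0$ for $k>J$.

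Using $\|y^\circ\|_2^2\le\lambda/2$, $\sum_k(m_k-m)\le2\ell$, and $(1-t)^2\le t+t^{-1}-2$ on $(0,1]$, we obtain
$$y^{\circ T}\bar Ay^\circ\le2m\|y^\circ\|_2^2+2\ell\le4\ell. \tag{17}$$

**Step 2: hiding the undiscovered directions.** Fix a smooth nondecreasing $\varphi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $\nu>0$ set
$$\delta=e^{-1/\nu},\qquad \langle x\rangle=\sqrt{1+\|x\|_2^2},\qquad t_k=y_k/\langle x\rangle,$$
$$\rho_j=\sum_{k=j}^n t_k^2\,\varphi(|t_k|/\delta),\qquad \omega_j=\varphi(3+\nu\ln\rho_j),$$
with $\omega_j=0$ where $\rho_j=0$. Each $\omega_j$ is smooth, vanishes where $\rho_j\le\delta^2$, and equals 1 where $\rho_j\ge\delta$. Also $\omega_1\ge\dots\ge\omega_n$. The hard costs are
$$f_i=\frac12Q_{i,0}+\frac12\sum_{j=1}^n\omega_j\,(Q_{i,j}-Q_{i,j-1})-\psi^Ty. \tag{18}$$

In this step, $C'$ denotes constants that depend only on $n$ and $\ell$. Let $r_j^2=\sum_{k\ge j}y_k^2$. The function $t^2\varphi(|t|/\delta)$ has first derivative $O(|t|)$ and second derivative $O(1)$, uniformly in $\delta$. Also $\|\nabla t_k\|_2=O(\langle x\rangle^{-1})$ and $\|\nabla^2t_k\|_2=O(\langle x\rangle^{-2})$. Therefore
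$$\|\nabla\rho_j\|_2\le C'r_j/\langle x\rangle^2,\qquad\|\nabla^2\rho_j\|_2\le C'/\langle x\rangle^2 .$$
The derivatives of $\omega_j$ vanish unless $\rho_j\ge\delta^2$. In that region, $r_j^2/\langle x\rangle^2\le\rho_j+4n\delta^2\le(4n+1)\rho_j$. It follows that
$$\|\nabla\omega_j\|_2\le C'\nu/r_j,\qquad\|\nabla^2\omega_j\|_2\le C'\nu/r_j^2.$$

The form $Q_{i,j}-Q_{i,j-1}$ is bounded by $C'r_j^2$, and its gradient by $C'r_j$. Put $\omega_0=1$ and $\omega_{n+1}=0$, and identify quadratic forms with their matrices. At every point,
$$\Big\|\nabla^2f_i-\sum_{j=0}^n(\omega_j-\omega_{j+1})Q_{i,j}\Big\|_2\le C'\nu .$$
The sum is a convex combination. For $\nu$ small, independently of $N$ and of the $o_k$, (16) therefore gives Assumption 1 with $M=M_0/2$. It also gives $\nabla^2f_i\succeq\frac m4I$.

For $\nu$ small, all the $\omega_j$ equal 1 near $\sum_kq^ko_k$. The gradient of $\bar f$ vanishes at this point, so it is $x^*$. By (17), $\bar f(0)-\bar f(x^*)\le2\ell$. All the $f_i$ have the same gradient at the origin, so (1) gives
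$$0<\Delta\le\tfrac12\|\nabla\bar f(0)\|_*^2\le\kappa\big(\bar f(0)-\bar f(x^*)\big)\le2\kappa\ell .$$

Call a point *$L$-blind* if $|t_k|<\delta$ for all $k>L$. Suppose that $x$ is $L$-blind with $L\le n/2$. Then
$$\|x-x^*\|_2\ge\sqrt\lambda\,q^n-\sqrt n\,\delta\big(\langle x^*\rangle+\|x-x^*\|_2\big).$$
For $\nu$ small this implies $\|x-x^*\|_2^2\ge\lambda q^{2n}/4$. Since $q^{2n}\ge\epsilon^{1/4}/e$ and $1/\kappa\ge\epsilon^{1/2}$,
$$\bar f(x)-\bar f(x^*)\ge\frac{m\lambda}{32}q^{2n}\ge\frac{q^{2n}}{64\kappa}\Delta\ge\frac{\epsilon^{3/4}}{64e}\Delta>\epsilon\Delta, \tag{19}$$
provided $\kappa_0$ is large. We now fix $\nu$.

**Step 3: what the agents can know.** Assign to each agent a *level*, initially $J$, and update it as follows.

- In a communication round, it becomes the largest level among the agent and its neighbors.
- In an evaluation step, the level $L$ of agent $i$ becomes the largest of $L$, of $L+1$ if $\sigma>0$, and of the numbers $k+J$ with $k\le L$ owned by $i$. It is capped at $n$.

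Levels depend only on the schedule.

Let $f_i^{[L]}$ be obtained by stopping at index $L$ both the sum in (18) and the sums defining the $\rho_j$. It coincides with $f_i$ near every $L$-blind point. It involves $o_k$ only for $k$ up to the level that agent $i$ reaches by evaluating at level $L$.

Consider a simulated run in which an agent of level $L$ receives its answers from $f_i^{[L]}$. By induction, the state of an agent of level $L$ depends only on the random seed and on $o_1,\dots,o_L$. If every simulated query and output is blind for its level, then the true and simulated runs coincide.

Choose the orthonormal vectors uniformly at random. At a simulated point of level $L$, we have $\mathbb E\,t_k^2\le1/(N-n)$ for each $k>L$. By Markov's inequality, some query or output fails to be blind with probability at most
$$\frac{S(T_e+1)\,n}{(N-n)\,\delta^2}.$$
This is at most $1/2$ for large $N$. By averaging, the same bound holds over the seed alone for some fixed choice of the vectors.

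For a deterministic algorithm, choose instead each $o_k$ orthogonal to the previous vectors and to all simulated points of level below $k$. Those points are already determined by $o_1,\dots,o_{k-1}$. This is possible when $N\ge n+S(T_e+1)$, and $n\le\kappa^{3/2}\Lambda$.

In view of (19), the algorithm fails as claimed unless some final level exceeds $n/2$.

**Step 4: how fast levels grow.** Trace a final level $L$ backwards through the updates that produced it. This gives a trajectory that moves along at most one edge per communication round. Its level increases only at evaluation steps, each time by at most $J$. In particular,
$$L\le J(T_e+1). \tag{20}$$

Consider a block, other than the first, that the trajectory passes completely. The trajectory enters it within its first $J$ indices. An agent that does not own the block can only raise the level by one, or jump within those first $J$ indices. Hence either an owner evaluates at a level in the block, or at least $J$ evaluations start at levels in the block. In instance II only the first alternative is possible, because other agents cannot raise the level.

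Group the blocks into pairs $(2,3),(4,5),\dots$. If owners evaluate in both blocks of a pair, the trajectory travels between the two groups of agents while its level lies in that pair. Thus every completed pair accounts for at least $S/4$ rounds or, in instance I, at least $\ell$ evaluations. Different pairs account for different steps.

If $h$ pairs are completed, then $L\le6J+4Jh$. Therefore
$$\text{I: }\ L\le6\ell+4T_e+16\ell\,T_c/S,\qquad\qquad\text{II: }\ L\le6+16\,T_c/S .$$
Together with (20), reaching $L>n/2$ in both instances requires
$$\frac{\ell\Lambda}{16}<6+\frac{16T_c}{S},\qquad \frac{\ell^2\Lambda}{16}<T_e+1,\qquad\frac{\ell^2\Lambda}{16}<6+\frac{4T_e}{\ell}+\frac{16T_c}{S}.$$
Since $\ell\ge\sqrt\kappa/20$ and $S\ge2\sqrt\chi$, these imply the three inequalities in (8) for suitable $c$ and $\kappa_0$. ∎

## References

[1] F. Zanella, D. Varagnolo, A. Cenedese, G. Pillonetto, and L. Schenato, "Multidimensional Newton-Raphson consensus for distributed convex optimization," in *American Control Conference*, 2012.

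[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NIPS*, 2015.

[4] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," in *NeurIPS*, 2020.

[5] D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," *IEEE TAC*, vol. 61, no. 4, 2016.

[6] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang, "Distributed gradient-regularized Newton method: Scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity," arXiv:2605.19396, 2026.

[7] A. Agafonov et al., "Decentralized inexact cubic Newton method with consensus procedure," arXiv:2605.21169, 2026.

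[8] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *ICML*, 2014.

[9] S. Wang, F. Roosta-Khorasani, P. Xu, and M. W. Mahoney, "GIANT: Globally improved approximate Newton method for distributed optimization," in *NeurIPS*, 2018.

[10] S. Das, L. Schenato, and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830, 2026.

[11] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *ICML*, 2020.

[12] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," arXiv:2306.02527, 2023.

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

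[14] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.

[15] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, 1979.

[16] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Math. Programming*, vol. 159, 2016.

[17] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Programming*, vol. 171, 2018.

[18] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, 2010.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NIPS*, 2016.

[21] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *NeurIPS*, 2018.
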